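# On the Stability of Generalized Isotonic Recursive Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized isotonic recursive partitioning (GIRP) algorithm, as corrected by Won and Jung [arXiv:2401.04847], returns an optimal isotonic fit even when there are many. This paper determines how far that guarantee can be strengthened from correctness to stability. It begins with seven observations on which GIRP with the Huber loss is discontinuous in the responses, whatever rule is used to break ties. It then shows what stability costs any exact algorithm. Let $\tau$ be the smallest number of distinct values taken by an optimal fit to $n$ observations. For every convex coercive loss of the residual that permits nonunique solutions, a continuous deterministic algorithm can be forced to use $\Omega(n)$ values when $\tau=2$. A randomized algorithm that is continuous in law can be forced to use $2\tau-1$ values. The latter bound is exact: a randomized ternary partitioning algorithm never exceeds it, keeps all intermediate solutions isotonic, and is Lipschitz in mean with an absolute constant on every partial order. Monotone dependence on the responses costs a logarithmic factor that randomization cannot remove.

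## 1 Introduction

Isotonic regression fits a function that respects a given order on the covariates. Let $(X,\preceq)$ be a partially ordered set of $n$ covariates, and let $g\in\mathbb R^X$ hold the responses. A function $f\in\mathbb R^X$ is *isotonic* if $f(x)\le f(y)$ whenever $x\preceq y$. Writing $\mathcal I_X$ for the set of such functions, we consider

$$\min_{f\in\mathcal I_X}\ \mathcal J(g,f),\qquad \mathcal J(g,f)=\sum_{x\in X}\rho\big(f(x)-g(x)\big),\tag{1}$$

where $\rho:\mathbb R\to[0,\infty)$ is convex and coercive. Examples are the squared, absolute and quantile losses, the insensitive loss $\max\{0,|y|-\delta\}$, and the Huber loss, whose derivative is $y$ clipped to $[-\delta,\delta]$.

Recursive partitioning was developed for least squares by Spouge et al. (2003) and Luss et al. (2012). Its extension to convex losses, GIRP, is due to Luss and Rosset (2014) and Painsky and Rosset (2016). For differentiable $\rho$, it fits an optimal constant $b$ to the current set and finds an upper set $U$ of that set with the largest *score* $-\sum_{x\in U}\rho'(b-g(x))$. It stops if this score is zero, and otherwise recurses on $U$ and its complement. For nondifferentiable losses, Painsky and Rosset split into a lower, a middle and an upper set.

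Won and Jung (2024) found that GIRP can violate the order constraints when the constant is not unique. They proved that it becomes correct if each set takes the optimal constant closest to that of its parent, and that the middle set is unnecessary.

The least squares fit is continuous in the responses, and it never decreases when they increase. The corrected GIRP algorithm has neither property.

**Example 1.1 (Discontinuity).** Let $X$ be the chain $1\prec\dots\prec7$, use the Huber loss with $\delta=20$, and let

$$g_t=(-1,\ 0,\ 21+t,\ -20+t,\ 1,\ 4+t,\ 19),\qquad |t|<1/2.$$

GIRP returns

$$(-1,0,\mathbf 0,\mathbf 0,1,4+t,19)\ \text{ if }t<0,\qquad(-1,0,\mathbf 1,\mathbf 1,1,4+t,19)\ \text{ if }t>0.$$

**Example 1.2 (Nonmonotonicity).** With the same loss on a chain of four points, GIRP maps $(0,32,-14,10)$ to $(0,10,10,10)$. It maps the larger responses $(7,32,-14,20)$ to $(7,7,7,20)$.

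The computations are given in Section 5. In all these runs, every fitted constant and every split is uniquely determined. Hence no tie-breaking rule, deterministic or random, can help.

Stability alone is easy to obtain, since the pointwise least solution of (1) is continuous and monotone in $g$. However, a main attraction of recursive partitioning is that it describes the data with few groups. Let $\operatorname{Sol}(g)$ be the solution set of (1), let $\nu(f)$ be the number of distinct values of $f$, and put

$$\tau(g)=\min\{\nu(f):f\in\operatorname{Sol}(g)\}.$$

**Definition 1 (Solver).** A *solver* on $X$ assigns to each $g$ a possibly random element $\hat g$ of $\operatorname{Sol}(g)$. It is *continuous in law* if $g_j\to g$ implies that $\hat g_j$ converges to $\hat g$ in distribution. It is *monotone* if $g\le g'$ implies $\mathbb P(\hat g(x)>u)\le\mathbb P(\hat g'(x)>u)$ for all $x$ and $u$.

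For deterministic solvers these are ordinary continuity and monotonicity. The examples lead to two questions. First, how many more than $\tau(g)$ values must a stable solver use? Second, can recursive partitioning attain that number? Table 1 gives the answers. Its first two rows hold for every loss in (1) whose solutions can be nonunique, and the second row is attained by recursive partitioning.

**Table 1.** Number of values used by the best solver, in the worst case over partial orders and data with $\tau(g)\le k$.

| Requirement | Number of values | Theorems |
|---|---|---|
| Continuous and deterministic | $\Theta(n)$, already for $k=2$ | 1 |
| Continuous in law, or Lipschitz in mean | exactly $2k-1$ | 2, 4, 5 |
| Monotone (absolute loss, responses in $\{1,\dots,N\}$, $3\le k\le N/2$) | $\Theta(k\log(N/k))$ | 3 |

The solution set of (1), including its extreme elements, has been studied by Mösching and Dümbgen (2020), Jordan et al. (2020), and Chatterjee and Ghoshal (2026). Stout (2012) viewed $L_\infty$ isotonic regression algorithms as maps of the data and showed that the fastest ones are not monotone. Xu et al. (2012) exhibited a conflict between sparsity and a different notion of stability in feature selection. We take the notion of Lipschitz continuity under shared randomness from Kumabe and Yoshida (2023), who used randomization to overcome discontinuity in graph problems, with approximately optimal outputs. Here every output is exactly optimal. To our knowledge, the number of values needed by a stable isotonic solver has not been determined before.

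Section 2 collects the facts we need about nonunique solutions. Section 3 proves the lower bounds, and Section 4 gives the algorithm that attains $2\tau-1$. Section 5 works out the examples, and Section 6 concludes.

## 2 Preliminaries

We write $\wedge$ and $\vee$ for pointwise minimum and maximum, $\triangle$ for symmetric difference, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. The *constant fits* of a nonempty set $S\subset X$ are the elements of

$$\operatorname{Cf}_g(S)=\operatorname*{arg\,min}_{y\in\mathbb R}\sum_{x\in S}\rho(y-g(x)).$$

**Proposition 1 (Won and Jung, 2024, Lemma 1).** *If $f\in\operatorname{Sol}(g)$ and $S=\{x:f(x)=c\}$ is nonempty, then $c\in\operatorname{Cf}_g(S)$.*

The next lemma is essentially known. Part (a) follows the lattice argument of Topkis (1978). For chains, part (b) appears in Mösching and Dümbgen (2020) and Jordan et al. (2020, Proposition 3.8).

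**Lemma 1.**

*(a) $\operatorname{Sol}(g)$ has a least element $l_g$ and a greatest element $r_g$. The maps $g\mapsto l_g$ and $g\mapsto r_g$ are monotone and $1$-Lipschitz in the supremum norm.*

*(b) Put $I_x=[l_g(x),r_g(x)]$. Suppose that $f$ is isotonic, that $f(x)\in I_x$ for all $x$, and that $f(x)=f(y)$ whenever $I_x=I_y$. Then $f\in\operatorname{Sol}(g)$.*

*Proof.* (a) The set $\operatorname{Sol}(g)$ is nonempty, compact and convex. Let $g\le g'$, $f\in\operatorname{Sol}(g)$ and $f'\in\operatorname{Sol}(g')$. At a point where $f>f'$, the numbers $f'-g$ and $f-g'$ lie between $f'-g'$ and $f-g$, and the two pairs have the same sum. Convexity therefore gives

$$\mathcal J(g,f\wedge f')+\mathcal J(g',f\vee f')\le\mathcal J(g,f)+\mathcal J(g',f').$$

Hence $f\wedge f'\in\operatorname{Sol}(g)$ and $f\vee f'\in\operatorname{Sol}(g')$. Taking $g=g'$ shows that $\operatorname{Sol}(g)$ is a compact lattice, so $l_g$ and $r_g$ exist. The general case gives monotonicity. Adding a constant to $g$ adds it to every solution, and together with monotonicity this gives the Lipschitz bound.

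(b) Call a maximal set on which $I_x$ is constant a *class*. Every $f_\theta=(1-\theta)l_g+\theta r_g$ with $0\le\theta\le1$ is a solution. Convex functions with a constant sum are affine, so $y\mapsto\rho(y-g(x))$ is affine on $I_x$.

Choose $\theta\in(0,1)$ so that the level sets of $f_\theta$ are exactly the classes. This excludes only finitely many $\theta$. If a class $B$ has an interval $I$ of positive length, Proposition 1 shows that $\sum_{x\in B}\rho(y-g(x))$ is minimized at an interior point of $I$. Being affine on $I$, this sum is constant there. Hence $\mathcal J(g,f)=\mathcal J(g,f_\theta)$. ∎

**Definition 2 (Degenerate loss).** The loss $\rho$ is *degenerate* if (1) has more than one solution for some $X$ and $g$.

If $\rho$ is not degenerate, the only solver is continuous and monotone by Lemma 1, and it uses $\tau(g)$ values. If $\rho$ is degenerate, a short chain of observations can encode any small interval.

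**Lemma 2.** *Let $\rho$ be degenerate. There are $q\ge2$, $R>0$, and responses $\gamma(l,r)\in\mathbb R^q$ on the chain $1\prec\dots\prec q$, defined for $0\le l\le r\le R$, such that:*

1. *$\gamma$ is affine, and nondecreasing in $l$ and in $r$;*
2. *every constant in $[l,r]$ solves (1) for $\gamma(l,r)$;*
3. *every solution for $\gamma(l,r)$ takes all its values in $[l,r]$.*

*Proof.* Take an instance with a class whose interval has positive length. By the preceding proof, $\rho$ has affine pieces of positive length, possibly repeated, whose slopes $\sigma_1\le\dots\le\sigma_q$ sum to zero. If all these slopes vanish, take $q=2$.

Let $P_i$ be the maximal closed interval on which $\rho$ is affine with slope $\sigma_i$, and let $R>0$ be at most the length of each $P_i$. There are constants $\kappa_i$ such that $\rho(y)\ge\sigma_iy+\kappa_i$, with equality exactly on $P_i$. For isotonic $f$,

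$$\sum_i\sigma_if_i=-\sum_{j<q}(\sigma_1+\dots+\sigma_j)(f_{j+1}-f_j)\ge0.$$

Thus $\mathcal J(\gamma,f)\ge\sum_i(\kappa_i-\sigma_i\gamma_i)$.

Suppose first that the slopes do not all vanish. Then all the partial sums above are negative, so equality holds exactly for the constants in $\bigcap_i(\gamma_i+P_i)$. Since $\sigma_1<0<\sigma_q$, the interval $P_1$ is bounded above and $P_q$ is bounded below. Put $\gamma_1=r-\max P_1$ and $\gamma_q=l-\min P_q$, and fix the other $\gamma_i$ so that $\gamma_i+P_i\supset[0,R]$. The intersection is then $[l,r]$.

If the slopes vanish, then $P_1=P_2$ is bounded. Put $\gamma_1=l-\min P_1$ and $\gamma_2=r-\max P_1$. Equality holds exactly when $l\le f_1\le f_2\le r$. ∎

For the Huber and insensitive losses, one may take $q=2$, any $R$, and $\gamma(l,r)=(r+\delta,\,l-\delta)$. The same holds for the absolute loss with $\delta=0$.

Now let $Q$ be a finite partially ordered set with a closed interval $J_p=[l_p,r_p]\subset[0,R]$ attached to each $p\in Q$. A *selection* is an isotonic $h\in\mathbb R^Q$ with $h(p)\in J_p$ for all $p$. Give $X_Q=Q\times\{1,\dots,q\}$ the lexicographic order, and let $g$ equal $\gamma(l_p,r_p)$ on the chain $\{p\}\times\{1,\dots,q\}$.

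**Corollary 1.** *Suppose a selection exists. Then $p\mapsto f(p,1)$ is a selection for every $f\in\operatorname{Sol}(g)$, and $\tau(g)$ is the least number of values of a selection.*

*Proof.* A selection, extended as a constant on each chain, is isotonic and optimal on every chain separately. It is therefore a solution, and every other solution must also be optimal on every chain. Apply property 3 of Lemma 2. ∎

A solver on $X_Q$ thus produces a selection $\hat h(p)=\hat g(p,1)$ with $\nu(\hat h)\le\nu(\hat g)$. By property 1, this selection inherits the solver's continuity or monotonicity as a function of the interval endpoints.

## 3 Lower bounds for stable solvers

Throughout this section $\rho$ is degenerate, and $q$ and $R$ are as in Lemma 2. The bounds apply to all solvers, whatever their running time. We treat deterministic continuity first, then continuity in law, and then monotonicity.

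**Theorem 1.** *For $k\ge2$ and $w\ge1$, there is a partially ordered set of size $n=q(k+w(k-1))$ on which every continuous deterministic solver has an input $g$ with*

$$\tau(g)=k,\qquad \nu(\hat g)\ge n/q.$$

*Proof.* Put $\Delta=R/(k-1)$ and $z_j=(j-1)\Delta$. Let $Q$ consist of *anchors* $e_1\prec\dots\prec e_k$, with an antichain of $w$ *probes* between each two consecutive anchors. Attach $\{z_j\}$ to $e_j$. For $t\in[-1,1]^{w(k-1)}$, attach to a probe $p$ between $e_j$ and $e_{j+1}$ the interval

$$J_p(t)=\big[z_j+\Delta\max\{t_p,0\},\ z_{j+1}+\Delta\min\{t_p,0\}\big].$$

This interval contains $z_j$ or $z_{j+1}$, so $\tau=k$ for every $t$. It equals $\{z_j\}$ when $t_p=-1$, and $\{z_{j+1}\}$ when $t_p=1$.

Choose distinct targets $y_p$, each in the open gap $(z_j,z_{j+1})$ of its probe. The function $F_p(t)=\hat h_t(p)-y_p$ is continuous on the cube, negative on the face $t_p=-1$, and positive on the face $t_p=1$. The Poincaré–Miranda theorem (see Kulpa, 1997) states that functions with these properties have a common zero. At that zero, $\hat h_t$ is injective on $Q$. ∎

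**Remark 1.** The order used here is series-parallel, so it is realized by covariates in the plane. For the Huber loss, every continuous deterministic solver can thus be forced to return $n/2$ values on bivariate data that have a two-valued solution.

A randomized solver can move probability between distant solutions without passing through the ones in between. It still needs one extra value in each gap, even on a chain.

**Theorem 2.** *For $k\ge2$ and $\eta>0$, there is a chain on which every solver that is continuous in law has an input $g$ with*

$$\tau(g)=k,\qquad \mathbb P\big(\nu(\hat g)\ge2k-1\big)>1-\eta.$$

*Proof.* Keep the anchors above, but put a chain of $m$ probes in each gap, where $(m/(m+1))^{k-1}>1-\eta$. Let $s\in\{0,\dots,m\}^{k-1}$ and $0\le\theta<\Delta$. In gap $j$, attach $[z_j,z_{j+1}-\theta]$ to the first $s_j$ probes and $[z_j+\theta,z_{j+1}]$ to the others. Let $h_s$ be the selection equal to $z_j$ on the former and $z_{j+1}$ on the latter. It shows that $\tau=k$.

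Let $O_s\subset\mathbb R^Q$ be the open set of functions that differ from $h_s$ at some probe in every gap. A fixed function agrees with $h_s$ throughout gap $j$ for at most one value of $s_j$. It therefore belongs to $O_s$ for a fraction at least $(m/(m+1))^{k-1}$ of all $s$.

At $\theta=0$ the data do not depend on $s$. Averaging over $s$ gives one $s$ for which $\mathbb P(\hat h\in O_s)>1-\eta$ at $\theta=0$. Since $O_s$ is open, the portmanteau theorem gives the same inequality for this $s$ and some $\theta>0$.

When $\theta>0$, a selection that differs from $h_s$ at a probe in gap $j$ takes a value strictly between $z_j$ and $z_{j+1}$. A selection in $O_s$ thus has at least $k-1$ values besides those of the anchors. ∎

For monotone solvers no bound in terms of $\tau$ alone is possible, with or without randomization.

**Theorem 3.**

*(a) Let $k,d\ge1$ and $N=k2^d$. There is a partially ordered set of size less than $qN$ on which every monotone solver has an input $g$ with*

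$$\tau(g)\le k+2,\qquad \mathbb E\,\nu(\hat g)\ge\frac k2\log_2\frac Nk.$$

*For the absolute loss, this remains true when inputs are restricted to responses in $\{1,\dots,N\}$.*

*(b) For the absolute loss, any $X$ and any $N$, there is a deterministic monotone solver on $\{1,\dots,N\}^X$ with*

$$\nu(\hat g)\le\tau(g)\Big(3+\log_2\frac N{\tau(g)}\Big).$$

*Proof.* (a) Fix grid points $z_1<\dots<z_N$ in $[0,R]$, taking $z_i=i$ for the absolute loss. Let $Q$ be an antichain of $k(2^d-1)$ elements. We attach intervals in rounds $j=0,\dots,d-1$. At the start of round $j$, exactly $k(2^{d-j}-1)$ elements are still free, and we have disjoint sets $C_1,\dots,C_k$, each consisting of $2^{d-j}$ consecutive grid points.

Take free elements $p_1,\dots,p_k$ and attach the convex hull of $C_i$ to $p_i$. Choose $u_i$ strictly between the lower and upper halves of $C_i$. Divide the other free elements into equal sets $A$ and $B$. Consider the trial input in which $A$ receives $\{z_N\}$ and $B$ receives $\{z_1\}$.

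- If $\sum_i\mathbb P(\hat h(p_i)\le u_i)\ge k/2$ on the trial input, fix $B$ at $\{z_1\}$ and leave $A$ free. Put $W_{ji}=J_{p_i}\cap(-\infty,u_i]$, and replace each $C_i$ by its upper half.
- Otherwise, fix $A$ at $\{z_N\}$ and leave $B$ free. Put $W_{ji}=J_{p_i}\cap(u_i,\infty)$, and replace each $C_i$ by its lower half.

The final input is at most the trial input in the first case, and at least the trial input in the second. By monotonicity, $\sum_i\mathbb P(\hat h(p_i)\in W_{ji})\ge k/2$ on the final input, for each round $j$. The sets $W_{ji}$ are pairwise disjoint, so $\mathbb E\,\nu(\hat h)\ge kd/2$.

After the last round, each $C_i$ is a single point. Every attached interval contains one of these $k$ points, or $z_1$, or $z_N$. Hence $\tau\le k+2$.

(b) Every value $c$ of $l_g$ is a response. Otherwise the loss on its level set would be affine near $c$, hence constant near $c$ by Proposition 1, and that level could be lowered slightly. The same holds for $r_g$. Thus each $I_x$ has endpoints in $\{1,\dots,N\}$.

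For such an interval $I$, let $s(I)$ be the unique integer in $I$ divisible by the highest power of two. This map is nondecreasing in both endpoints. Indeed, if the endpoints of $I'$ are at least those of $I$ and $s(I')<s(I)$, then both numbers lie in $I\cap I'$, contradicting uniqueness. By Lemma 1, $\hat g(x)=s(I_x)$ defines a monotone solver.

Each $I_x$ contains a value $z$ of a fixed solution with $\tau=\tau(g)\le N$ values. If $s(I_x)$ is an odd multiple of $2^j$, then $I_x$ contains no multiple of $2^{j+1}$, so $z$ and $j$ determine $s(I_x)$. Consequently

$$\nu(\hat g)\le\sum_{j\ge0}\min\{\tau,N/2^j\}\le\tau\big(1+\log_2(N/\tau)\big)+2\tau.\qquad∎$$

## 4 Randomized ternary partitioning

### 4.1 Determining the threshold

The proof of Theorem 2 suggests how to attain its bound. At each of the $k-1$ splits needed to separate $k$ groups, the observations that could go either way should keep a value of their own. We therefore restore a middle set, as in Painsky and Rosset (2016), but split at a random threshold. At the leaves we use the closest-to-parent rule of Won and Jung (2024).

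For a nonempty $S\subset X$, put

$$a_S=\min_{x\in S}r_g(x),\qquad c_S=\max_{x\in S}l_g(x).$$

Starting from $S=X$, apply the following rule.

> **(RT)** If $c_S\le a_S$, then $S$ is a leaf. Assign to it the point $b_S$ of $[c_S,a_S]$ closest to its parent's threshold, or the midpoint if $S=X$.
>
> Otherwise, draw a threshold $b_S$ uniformly from $(a_S,c_S)$ and put
> $$L=\{x\in S:r_g(x)<b_S\},\qquad U=\{x\in S:l_g(x)>b_S\}.$$
> Assign $b_S$ to $M=S\setminus(L\cup U)$, and recurse on $L$ and $U$.

Both $L$ and $U$ are nonempty, so the recursive calls form a tree in which each internal node has two children. Define the *window* $H_S$ to be $[a_S,c_S]$ at an internal node and $\{b_S\}$ at a leaf. Since $a_L=a_S$, $c_U=c_S$ and $c_L<b_S<a_U$,

$$H_L=[a_S,\ a_S\vee c_L]\subset[a_S,b_S),\qquad H_U=[a_U\wedge c_S,\ c_S]\subset(b_S,c_S].\tag{2}$$

In particular, the output satisfies

$$\hat g(x)\in I_x\cap H_S\quad\text{for every node }S\ni x.\tag{3}$$

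Every node has the form $\{x:\alpha<l_g(x)\le r_g(x)<\beta\}$, where $\alpha$ and $\beta$ are the nearest thresholds of its ancestors on the two sides, or $-\infty$ and $\infty$ when there are none. Its window lies in $(\alpha,\beta)$.

**Theorem 4.** *Every run of (RT) returns a solution of (1) with $\nu(\hat g)\le2\tau(g)-1$. If the recursion is stopped early, and each unprocessed node receives the constant fit closest to its parent's threshold, the resulting function is isotonic.*

*Proof.* Since $l_g$ and $r_g$ are isotonic, $L$ is a lower set of $S$ and $U$ is an upper set of $S$. By (2) and (3), the final values on $L$ are below $b_S$ and those on $U$ are above it. Hence $\hat g$ is isotonic. Points with equal intervals are never separated, so Lemma 1(b) gives $\hat g\in\operatorname{Sol}(g)$.

If $x$ and $y$ belong to different leaves, some threshold strictly separates $I_x$ from $I_y$. Every solution then has different values at $x$ and $y$. There are therefore at most $\tau(g)$ leaves and $2\tau(g)-1$ nodes. Each node contributes at most one value.

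Finally, a node $S$ is a union of level sets of $\hat g$. By Proposition 1, each of them has a constant fit in $H_S$. By convexity, so does $S$. The parent's threshold is $\alpha$ or $\beta$, so the constant fit closest to it lies in $[\alpha,\beta]$. After early stopping, the values on $L$ are thus at most the threshold, and those on $U$ at least the threshold, at every completed split. ∎

### 4.2 Bounding the sensitivity

To compare two inputs, we draw all thresholds from one source. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R\times(0,\infty)$, and call the two coordinates *position* and *time*. At an internal node, let $b_S$ be the position of the earliest point of $\Pi$ with position in $(a_S,c_S)$.

By (2), the windows of the children are disjoint, and their interiors contain no point up to the time of the parent's point. The thresholds therefore have the distribution required by (RT). Taking the first common sample that lands in a set is a standard coupling, used for example by Kleinberg and Tardos (2002). Uniform cuts of a data-dependent range appear in the random cut trees of Guha et al. (2016).

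**Theorem 5.** *If (RT) is run on $g$ and $g'$ with the same $\Pi$, then for every $x\in X$,*

$$\mathbb E\,|\hat g(x)-\hat g'(x)|\le20\,\|g-g'\|_\infty.$$

The difficulty is that a small change of the data can move an observation across a threshold and so change a window by a large amount. This can happen at every level of the tree. We first bound the total effect of these events within a single run.

Fix $x$ and $\varepsilon>0$, and write $I=I_x=[l,r]$. Define the nondecreasing functions

$$\varphi(v)=\min\{r_g(y):l_g(y)>v\},\qquad \psi(v)=\max\{l_g(y):r_g(y)<v\},$$

with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. A node with bounding thresholds $\alpha,\beta$ has $a_S=\varphi(\alpha)$ and $c_S=\psi(\beta)$.

Follow the node containing $x$ as the points of $\Pi$ arrive. A point $(v,t)$ in the current window is a *left step* if $v<l$, a *right step* if $v>r$, and a *hit* if $v\in I$. A left step replaces $\alpha$ by $v$, a right step replaces $\beta$ by $v$, and a hit sets $\hat g(x)=v$. We ignore the null events that two points have the same time or that a position equals an interval endpoint.

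Let $T$ be the time of the hit or of arrival at a leaf, with $T=0$ if the root is a leaf. For $t<T$, let $\alpha_t,\beta_t$ be the current bounding thresholds and put

$$H_t=[\varphi(\alpha_t),\psi(\beta_t)],\qquad K_t=H_t\cap I.$$

These sets decrease with $t$, and $\varphi(\alpha_t)\le r$ and $\psi(\beta_t)\ge l$. For $t\ge T$, let both sets be empty. Finally, put $G(v)=[\varphi(v),\varphi(v+\varepsilon))$, with $G(-\infty)=\emptyset$, and

$$D_t=H_t\cap G(\alpha_t)\cap(-\infty,r],\qquad Z=\sum_{\text{left steps }(v,t)}|K_{t-}\cap G(v)|.$$

We use the compensation formula, a case of the Mecke equation (Last and Penrose, 2017, Theorem 4.1). If $h(v,t)\ge0$ is a measurable function of $(v,t)$ and of the points of $\Pi$ before time $t$, then

$$\mathbb E\sum_{(v,t)\in\Pi}h(v,t)=\mathbb E\int_0^\infty\!\!\int_{\mathbb R}h(v,t)\,dv\,dt.\tag{4}$$

**Lemma 3.** *With this notation,*

$$\mathbb E\int_0^\infty|K_t|\,dt\le1,\qquad \mathbb EZ\le\varepsilon,\qquad \mathbb E\int_0^\infty|K_t|\,|D_t|\,dt\le2\varepsilon.$$

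*Proof.* By (4), the first quantity is the expected number of hits, which is at most one.

For $u\in\mathbb R$, put $V_u=\{v:u\in G(v)\}$. Since $\varphi$ is nondecreasing, two points of $V_u$ are less than $\varepsilon$ apart, so $|V_u|\le\varepsilon$. Since $\varphi(v)>v$, we also have $V_u\subset(-\infty,u)$. Fubini's theorem gives $\int|K_t\cap G(v)|\,dv\le\varepsilon|K_t|$, and (4) gives the second bound.

For the third bound, split $D_t$ into $K_t\cap G(\alpha_t)$ and $D_t\cap(-\infty,l)$. By (4), the first part contributes

$$\mathbb E\big[\,|K_{T-}\cap G(\alpha_{T-})|\,;\ \text{a hit occurs}\,\big].$$

This is at most $\mathbb EZ\le\varepsilon$, because $K_t$ decreases and $\alpha_{T-}$ is either $-\infty$ or the position of a left step.

For the second part, define an auxiliary process that ignores all positions below $l$. Let $\tilde c_0=\psi(\infty)$, and let $\tilde c$ jump to $\psi(v)$ at each point $(v,s)$ with $r<v<\tilde c_{s-}$. Put $\tilde K_s=[l,\,r\wedge\tilde c_s]$. Let $Y_s=|\tilde K_s|$ until a point of $\Pi$ first lands in the current $\tilde K$, and let $Y_s=0$ from then on. By (4), $\mathbb E\int_0^\infty Y_s\,ds\le1$.

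Fix $t$ and $u<l$. If $u\in D_t$, then $t<T$ and three statements hold.

1. $\Pi$ has a point in $V_u\times(0,t]$, namely the left step at position $\alpha_t$.
2. $\Pi$ has no point in $(u,l)\times(0,t]$, since $(u,l)\subset H_t$.
3. $|K_t|=Y_t$. Indeed, up to time $t$ the window extends to the left of $l$, and its right endpoint follows the rule that defines $\tilde c$. Thus $K_s=\tilde K_s$ for $s\le t$, and no hit has occurred.

The first event, the second event and $Y_t$ are determined by $\Pi$ over the disjoint position sets $V_u$, $(u,l)$ and $[l,\infty)$. They are therefore independent, and

$$\mathbb E\big[\,|K_t|\,\mathbf 1\{u\in D_t\}\big]\le\varepsilon t\,e^{-t(l-u)}\,\mathbb EY_t.$$

Integration over $u<l$ gives $\varepsilon\,\mathbb EY_t$. Integration over $t$ then gives at most $\varepsilon$. ∎

The rule (RT) is symmetric under reflection of the intervals and the positions. Hence Lemma 3 also holds for the mirror images of $Z$ and $D_t$, defined from right steps and $\psi$.

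*Proof of Theorem 5.* Let $\varepsilon=\|g-g'\|_\infty>0$, and mark the objects of the second run with primes. By Lemma 1(a), corresponding interval endpoints differ by at most $\varepsilon$. Thus, for $v<l\wedge l'$, including $v=-\infty$,

$$\varphi'(v)\le\big(\varphi(v+\varepsilon)\wedge r\big)+\varepsilon.$$

Let $\Gamma(v)$ be the closed interval with endpoints $\varphi(v)$ and $\varphi'(v)$. It follows that

$$\big|\Gamma(v)\setminus\big(G(v)\cap(-\infty,r]\big)\big|\le\varepsilon\quad\text{if }\varphi(v)\le\varphi'(v).\tag{5}$$

In the opposite case, the same bound holds with $G'$ and $r'$.

Say that the runs are *together* at time $t$ if $t<T\wedge T'$ and they have made the same left and right steps so far. We introduce three error terms.

*Discordant points.* Call $(v,t)\in\Pi$ *discordant* if the runs are together just before $t$ and

$$v\in(H_{t-}\triangle H'_{t-})\cup(I\triangle I').$$

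Let $Z_0$ be the sum of $|K_{t-}\cap K'_{t-}|$ over all discordant points. While the runs are together, (5) shows that the part of $H_t\triangle H'_t$ between the two left endpoints has length at most $|D_t|+|D'_t|+\varepsilon$. The part between the right endpoints obeys the mirror bound, and $|I\triangle I'|\le2\varepsilon$. By (4) and Lemma 3,

$$\mathbb EZ_0\le2(2\varepsilon+2\varepsilon+\varepsilon)+2\varepsilon=12\varepsilon.$$

*Common steps.* Let $Z_1$ be the sum of $|K_{t-}\cap K'_{t-}\cap\Gamma(v)|$ over the points $(v,t)$ that are left steps of both runs, the runs being together just before $t$. A nonzero term requires $\varphi(v)\vee\varphi'(v)>l\vee l'$. After such a step, one of the runs can make no further left step. Hence at most one term is nonzero, and (5) gives $Z_1\le Z+Z'+\varepsilon$. Thus $\mathbb EZ_1\le3\varepsilon$. The mirror quantity $Z_2$ satisfies the same bound.

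We now claim that

$$|\hat g(x)-\hat g'(x)|\le2\varepsilon+Z_0+Z_1+Z_2.\tag{6}$$

The root window is $[a_X\wedge\mu,\ c_X\vee\mu]$ with $\mu=(a_X+c_X)/2$. Corresponding endpoints of $I\cap H_X$ and $I'\cap H'_X$ therefore differ by at most $\varepsilon$. Discard the two closed intervals that join corresponding endpoints. Their total length is at most $2\varepsilon$.

Let $u$ be any remaining number strictly between $\hat g(x)$ and $\hat g'(x)$. By (3), it is interior to both $I\cap H_X$ and $I'\cap H'_X$. So at time $0$ the runs are together and $u$ is interior to both $K_0$ and $K'_0$. Let $(v,t)$ be the first point of $\Pi$ after which this is no longer true of the runs and of $K_t,K'_t$. If that point is discordant, then $u$ lies in a set counted by $Z_0$.

Otherwise $v$ lies in both windows. It is not in $I\cap I'$, because the two outputs would then be equal. Hence it is outside both $I$ and $I'$. It lies on the same side of both, since both contain $u$. Suppose it is a left step.

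- If $u\le\varphi(v)\wedge\varphi'(v)$, then (2) and (3) put both outputs in $[u,\infty)$, contrary to the choice of $u$.
- If $u>\varphi(v)\vee\varphi'(v)$, then $u$ is interior to both new windows and the runs stay together, contrary to the choice of $t$.

Therefore $u\in\Gamma(v)$, and $u$ lies in a set counted by $Z_1$. A right step leads in the same way to $Z_2$. This proves (6). Taking expectations gives $(2+12+3+3)\varepsilon=20\varepsilon$. ∎

Theorem 5 implies continuity in law. Together with Theorems 2 and 4, it gives the exact answer to our first question.

**Corollary 2.** *For every degenerate loss and every $k\ge1$, the smallest number of values that a solver continuous in law can guarantee, over all partial orders and all data with $\tau(g)=k$, is $2k-1$.*

### 4.3 Algorithm

Algorithm 1 restates (RT). A single run needs only independent uniform draws. The Poisson process serves to couple runs on different inputs.

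**Algorithm 1.** Randomized ternary partitioning, given $l=l_g$ and $r=r_g$.

```
function RT(S, bP)
    a ← min{ r(x) : x ∈ S };   c ← max{ l(x) : x ∈ S }
    if c ≤ a then
        if bP is defined then b ← point of [c, a] closest to bP
        else b ← (a + c)/2
        assign b to S and return
    b ← uniform draw from (a, c)
    L ← { x ∈ S : r(x) < b };   U ← { x ∈ S : l(x) > b }
    assign b to S \ (L ∪ U)
    RT(L, b);   RT(U, b)
```

By Theorem 4, it takes $O(n\tau(g))$ operations once $l_g$ and $r_g$ are known. These can be obtained from any solution $f$, such as the output of GIRP, and a subgradient $s$ of $\mathcal J(g,\cdot)$ at $f$ that certifies optimality. The solutions are exactly the isotonic $h$ such that $\langle s,h-f\rangle=0$ and each $h(x)$ lies in the interval where the $x$th loss meets its supporting line of slope $s_x$. Minimizing and maximizing $\sum_xh(x)$ over this polytope gives $l_g$ and $r_g$.

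## 5 Illustrative examples

**Example 5.1 (Example 1.1 revisited).** Observations 3 and 4 encode the interval $J=[t,1+t]$ as in Lemma 2. At each constant $b$ below, their joint score is $\pi(b)-b$, where $\pi(b)$ is the point of $J$ nearest to $b$. Observation 3 alone has positive score, so an optimal upper set never starts at observation 4. We may therefore treat the pair as one unit.

Every other observation lies in the quadratic range of the loss and has score $g_t(x)-b$. The constant fit is the unique $b$ at which the scores sum to zero. Table 2 lists the calls that involve the pair.

**Table 2.** GIRP on $g_t$.

| Case | Set | Constant fit | Signs of unit scores | Upper set |
|---|---|---|---|---|
| $t>0$ | $\{1,\dots,7\}$ | $4+t/3$ | $-,-,-,-,+,+$ | $\{6,7\}$ |
| | $\{1,\dots,5\}$ | $t/4$ | $-,-,+,+$ | $\{3,4,5\}$ |
| | $\{3,4,5\}$ | $1$ | $0,0$ | stop |
| $t<0$ | $\{1,\dots,7\}$ | $4+t/3$ | $-,-,-,-,-,+$ | $\{7\}$ |
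| | $\{1,\dots,6\}$ | $1+2t/5$ | $-,-,-,+,+$ | $\{5,6\}$ |
| | $\{1,\dots,4\}$ | $(t-1)/3$ | $-,+,+$ | $\{2,3,4\}$ |
| | $\{2,3,4\}$ | $0$ | $0,0$ | stop |

The sign patterns make every split unique. The remaining two-point sets split into singletons, which gives the outputs in Example 1.1.

Now apply Algorithm 1. The interval of the pair is $I_3=I_4=J\cap[0,1]$, and the other five intervals are single points. Let $\xi$ be the position of the earliest point of $\Pi$ in $(0,1)$. The pair receives $\xi$ if $\xi\in J$. Otherwise it receives $1$ when $t>0$ and $0$ when $t<0$. Hence $\mathbb E|\hat g_t(3)-\hat g_0(3)|\le|t|$. The discontinuity is removed at the cost of one value beyond $\tau(g_t)=5$.

**Example 5.2 (Example 1.2 revisited).** Here observations 2 and 3 encode $J=[6,12]$. For the first input, the constant fit is $(0+6+10)/3=16/3$, and the unit scores have signs $-,+,+$. The pair joins the last observation and is fitted by $10\in J$. For the second input, the constant fit is $(7+12+20)/3=13$, and the signs are $-,-,+$. The pair joins the first observation and is fitted by $7\in J$.

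## 6 Conclusion

The correctness theorem of Won and Jung cannot be strengthened to continuity or monotonicity by any choice of ties. Once solutions can be nonunique, stability forces every exact solver to use values that do not lower the loss. Deterministic continuity can require a number linear in the sample size. Continuity in law requires exactly $\tau-1$ extra values in the worst case, and the middle sets of a randomized ternary partition supply them.

The constant $20$ has not been optimized, and the two bounds in Theorem 3 agree only up to a constant factor. Theorem 1 uses incomparable covariates, so it leaves open the exact cost of deterministic continuity on chains.
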